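# Minimizing the Age of Information Under an Irreversibility Budget in a CSMA Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ mutually interfering links with Poisson updates and exponential transmission times, in the idealized carrier sensing model of Maatouk, Assaad and Ephremides. In that model, optimized Carrier Sense Multiple Access (CSMA) can have a larger age than Round Robin. We ask what a scheme must give up to beat CSMA, among all schemes driven by a finite Markov chain that does not observe the arrivals. The answer is time-reversibility: for every reversible scheme, CSMA with the same throughputs is at least as good on every link. We then measure irreversibility by entropy production and find the minimum total age under any budget. This result holds to leading order in $N$, for uncapped back-off rates and mean transmission times within a bounded ratio. For identical links, dividing the access-dependent part of the CSMA age by $1+\eta$ costs $4\sqrt\eta\,\operatorname{artanh}\sqrt\eta$ nats per update. If each link may only run a private timer, frozen while others transmit, the cost is a second explicit function. It is four times larger near CSMA and exponentially larger near Round Robin. As a by-product, we obtain a formula for the waiting-time curve that Skinner and Dunkel computed numerically.

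## I. Introduction

The Age of Information (**AoI**) measures how old a monitor's knowledge of a source is [1]. Maatouk, Assaad and Ephremides [2] computed the average age of $N$ links that share a channel through CSMA, and optimized the back-off rates by a convex program. They also found that Round Robin can beat optimized CSMA, and called for modified CSMA schemes. In large symmetric networks the gap is a factor of two (see also [3]). Later work made the back-off depend on the age [4], and developed second-order approximations for the age of CSMA protocols described by Markov chains [5], [6]. These works analyze or design particular schemes. They do not identify which feature of CSMA every improvement has to abandon.

A candidate appears in Proposition 1 of [2]: the CSMA chain is time-reversible. There, reversibility only serves to find the stationary distribution. It is also what makes extensions such as CSMA with sleep states tractable [7]. Round Robin, in contrast, never runs backwards. This suggests our question. *Can any reversible scheme beat CSMA, and if not, how much irreversibility does a given reduction in age require?*

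We answer it for all finite-state Markov schemes that do not observe the arrivals, with irreversibility measured by the entropy production rate.

- For every $N$, we prove a lower bound on the age of each link that reduces exactly to the formula of [2] at zero entropy production. Hence the optimized CSMA of [2] is optimal among all reversible schemes, whatever memory or coordination they use (Theorem 1 and Corollary 1).
- For uncapped back-off rates and mean transmission times within a bounded ratio, we show that a convex program gives the minimum total age under any entropy budget, to leading order in $N$. It is achieved by a new scheme that interpolates between CSMA and Round Robin (Theorem 2).
- For schemes made of private timers that freeze while others transmit, we solve the same problem to within a few of the longest mean transmission times per link, for every $N$ (Theorem 2).

The closest mathematical work is in stochastic thermodynamics, where precision is known to cost entropy production [8]. Dwell times of reversible chains are mixtures of exponentials [9], so they are never more regular than an exponential. Skinner and Dunkel [10] asked for the least entropy production compatible with a given dwell-time variance. They computed this curve numerically and studied its limiting regimes. Pietzonka and Coghi [11] derived sharp analytical bounds for a related quantity, the time between ticks of a counter. Our Proposition 1 gives the curve of [10] explicitly, in a form that parallels a bound of [11]. Those works concern a single signal. In our problem $N$ signals compete for a channel and can share one controller, and sharing changes the cost function. We know of no earlier result on this trade-off for the age of a multiple access network.

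Section II describes the model and Section III contains the analysis. Section IV evaluates the resulting formulas, and Section V concludes.

## II. System Model

We keep the traffic and channel model of [2]. There are $N\ge2$ links, of which at most one transmits at a time. Sensing is instantaneous and there are no collisions. Updates reach link $k$ as a Poisson process of rate $\lambda_k$, and a new update replaces the stored one, even during service. A link with nothing new resends its last update. Transmissions of link $k$ last an exponential time of rate $H_k\in[H_{\min},H_{\max}]$.

A **scheme** is an irreducible continuous-time Markov chain, independent of the arrivals, on a finite set partitioned into nonempty parts $\mathbb Q_0,\mathbb Q_1,\dots,\mathbb Q_N$. The channel is idle on $\mathbb Q_0$, and link $k$ transmits on $\mathbb Q_k$. The transition rates $\nu(x,y)$ satisfy two conditions:

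- **(A1)** There is no transition from $\mathbb Q_k$ to $\mathbb Q_j$ for distinct $j,k\ge1$. Transmissions start only on an idle channel.
- **(A2)** From every state of $\mathbb Q_k$, $k\geq 1$, the total rate into $\mathbb Q_0$ is $H_k$.

The state may otherwise hold any counters, timers or shared tables.

A scheme is **local** if each link $k$ has a private finite irreducible chain, made of waiting states and transmitting states, which runs whenever no other link transmits and is frozen otherwise. Each of its transmitting states leads to the waiting states at total rate $H_k$. CSMA is the local scheme with one state of each kind and back-off rates $R_k$.

Let $\pi$ be the stationary distribution and $F(x,y)=\pi(x)\nu(x,y)$ the stationary flux. Link $k$ occupies the channel for a fraction $\rho_k=\pi(\mathbb Q_k)$ of the time and has throughput $f_k=H_k\rho_k$. We write $\overline\Delta_k$ for the time-average age at its monitor. For CSMA, the proof of Theorem 2 in [2] gives

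$$
f_k=\frac{R_k}{1+\sum_j R_j/H_j},\qquad 
\overline\Delta_i=\frac1{\lambda_i}+\frac1{f_i}-\frac1{H_i}+\sum_{k=1}^N\frac{f_k}{H_k^2}. \tag{1}
$$

Any positive throughputs with $\sum_k\rho_k<1$ are obtained by taking $R_k=f_k/(1-\sum_j\rho_j)$. Except in Corollary 1, we put no cap on the back-off rates.

The **entropy production rate** of a chain is the following sum over unordered pairs of states:

$$
\sigma=\sum_{\{x,y\}}\big(F(x,y)-F(y,x)\big)\ln\frac{F(x,y)}{F(y,x)}. \tag{2}
$$

A pair with no flux contributes $0$, and a one-way transition contributes $\infty$. This is the relative entropy per unit time between the stationary chain and its time reversal [12]. It vanishes exactly for reversible chains, and it is infinite for Round Robin. We use it as a measure of irreversibility, not as a model of a radio's power consumption.

As we show next, the terms $1/\lambda_k$ are common to all schemes. We therefore minimize

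$$
J=\sum_{k=1}^N\Big(\overline\Delta_k-\frac1{\lambda_k}\Big).
$$

Let $J_{\rm all}(S)$ and $J_{\rm loc}(S)$ be the infima of $J$ subject to $\sigma\le S$, over all schemes and over local schemes respectively.

## III. Theoretical Analysis

### A. Preliminaries on hitting times

The age of link $i$ is the time since its last completed transmission, plus the age of the packet then delivered. The scheme is independent of the arrivals, so the second term has mean $1/\lambda_i$. An interval of length $X$ between completions contributes $X^2/2$ to the time integral of the elapsed time, and also to that of the remaining time. So $\overline\Delta_i-1/\lambda_i$ is the mean time from a stationary instant to the next completion of link $i$. By (A2),

$$
\overline\Delta_i=\frac1{\lambda_i}+\frac1{H_i}+m_i, \tag{3}
$$

where $m_i$ is the mean time to hit $\mathbb Q_i$ starting from $\pi$.

For the rest of this subsection, take any finite irreducible chain and a nonempty proper subset $A$ of its states. Let $u(x)$ be the mean time to hit $A$ from $x$, and let $m=\sum_x\pi(x)u(x)$.

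For a nonempty proper subset $B$, let $f_B$ be the flux leaving $B$, which equals the flux entering it. On the boundary pairs $e=(x,y)$, where $x\in B$, $y\notin B$ and $F(x,y)+F(y,x)>0$, define

$$
P(e)=\frac{F(x,y)}{f_B},\qquad Q(e)=\frac{F(y,x)}{f_B},\qquad g(e)=u(y)-u(x),
$$

$$
M=\frac{P+Q}2,\qquad z=\frac{P-Q}{P+Q},\qquad \theta_B=\mathbb E_M[z^2].
$$

Here $P$, $Q$ and $M$ are probability distributions, and $\mathbb E_M[z]=0$. We also set

$$
I_B=\sum_{x,y\in B}F(x,y)\big(u(x)-u(y)\big),
$$

$$
\mathcal E_B=\frac12\sum_{x,y\in B}F(x,y)\big(u(x)-u(y)\big)^2,\qquad
\mathcal E_{\partial B}=f_B\,\mathbb E_M[g^2].
$$

Finally, $\sigma_B$ and $\sigma_{\partial B}$ denote the parts of (2) due to the pairs inside $B$ and to the boundary pairs.

**Lemma 1.** *We have*

$$
m=\frac12\sum_{x,y}F(x,y)\big(u(x)-u(y)\big)^2, \tag{4}
$$

$$
f_A\,\mathbb E_P[g]=1-\pi(A)\quad\text{for }B=A, \tag{5}
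$$

$$
I_B-f_B\,\mathbb E_P[g]=\pi(B)\quad\text{for }B\subseteq A^c. \tag{6}
$$

*Proof.* The function $u$ vanishes on $A$ and satisfies

$$
\sum_yF(x,y)\big(u(x)-u(y)\big)=\pi(x),\qquad x\notin A. \tag{7}
$$

Summing over $x\in B$ gives (6). By stationarity, $\sum_{x,y}F(x,y)(h(x)-h(y))=0$ for every function $h$. Taking $h=u$ and subtracting the sum of (7) over $A^c$ gives (5). Multiplying (7) by $u(x)$ and summing gives $m=\sum_{x,y}F(x,y)u(x)(u(x)-u(y))$. Subtracting the stationarity identity for $h=u^2/2$ gives (4). ∎

The pairs inside $B$ contribute $\mathcal E_B$ to (4), and the boundary pairs contribute $\mathcal E_{\partial B}$. Our first cost function is

$$
\varphi(\theta)=4\sqrt\theta\,\operatorname{artanh}\sqrt\theta=4\sum_{j\ge1}\frac{\theta^j}{2j-1},\qquad 0\le\theta<1, \tag{8}
$$

with $\varphi(1)=\infty$. It is increasing and convex, and $\varphi(\theta)\ge4\theta$.

**Lemma 2.** *If $\sigma<\infty$, then*

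$$
\sigma_{\partial B}\ge f_B\,\varphi(\theta_B),\qquad 
\big(f_B\mathbb E_P[g]\big)^2\le f_B(1+\theta_B)\,\mathcal E_{\partial B},\qquad 
I_B^2\le\sigma_B\,\mathcal E_B .
$$

*Proof.* Since $P=M(1+z)$ and $Q=M(1-z)$, we have $\sigma_{\partial B}=f_B\mathbb E_M[\varphi(z^2)]$. Jensen's inequality gives the first bound. The second is the Cauchy–Schwarz inequality for $\mathbb E_M[(1+z)g]$, because $\mathbb E_M[(1+z)^2]=1+\theta_B$.

For the third, write $F,F'$ for the two fluxes of a pair $\{x,y\}$ in $B$. Then $I_B=\sum(F-F')(u(x)-u(y))$, so Cauchy–Schwarz gives $I_B^2\le\mathcal E_B\sum2(F-F')^2/(F+F')$. Each term of the last sum is at most $(F-F')\ln(F/F')$, because $\varphi(\theta)\ge4\theta$. ∎

These tools are not new. Identity (4) underlies the extremal characterization of hitting times [13], and inequalities like those of Lemma 2 underlie thermodynamic uncertainty relations [14], [15].

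### B. A lower bound on the average age

For a scheme with $\sigma<\infty$, define the entropy produced per update of link $k$ as

$$
s_k=\frac{\sigma_{\mathbb Q_k}+\sigma_{\partial\mathbb Q_k}}{f_k}.
$$

By (A1), no transition touches two of the sets $\mathbb Q_1,\dots,\mathbb Q_N$. Hence

$$
\sum_{k=1}^Nf_ks_k\le\sigma. \tag{9}
$$

**Theorem 1.** *For every scheme with $\sigma<\infty$ and every link $i$,*

$$
\overline\Delta_i\ \ge\ \frac1{\lambda_i}+\frac1{H_i}+\frac{(1-\rho_i)^2}{f_i\big(1+\varphi^{-1}(s_i)\big)}+\sum_{k\ne i}\frac{f_k}{H_k^2(1+s_k)}. \tag{10}
$$

*Proof.* Take $A=\mathbb Q_i$. By (4) and (A1),

$$
m_i\ge\mathcal E_{\partial\mathbb Q_i}+\sum_{k\ge1,\,k\ne i}\big(\mathcal E_{\mathbb Q_k}+\mathcal E_{\partial\mathbb Q_k}\big).
$$

For $B=\mathbb Q_i$, equation (5) and Lemma 2 give $\mathcal E_{\partial B}\ge(1-\rho_i)^2/(f_i(1+\theta_B))$ and $\theta_B\le\varphi^{-1}(s_i)$.

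For $B=\mathbb Q_k$ with $k\ne i$, equation (6), Lemma 2 and Cauchy–Schwarz give

$$
\rho_k\le\sqrt{\sigma_B\mathcal E_B}+\sqrt{f_k(1+\theta_B)\mathcal E_{\partial B}}
\le\sqrt{\big(\sigma_B+f_k+f_k\theta_B\big)\big(\mathcal E_B+\mathcal E_{\partial B}\big)} .
$$

Since $f_k\theta_B\le\sigma_{\partial B}$, the first factor under the root is at most $f_k(1+s_k)$. Therefore $\mathcal E_B+\mathcal E_{\partial B}\ge f_k/(H_k^2(1+s_k))$. Adding these bounds and using (3) proves (10). ∎

**Corollary 1.** *For every reversible scheme, CSMA with $R_k=f_k/\pi(\mathbb Q_0)$ has the same throughputs and no larger average age on any link. If the scheme starts each link at rate at most $R_{UB}$ from every idle state, then $R_k\le R_{UB}$ for all $k$.*

*Proof.* All $s_k$ vanish. Since $(1-\rho_i)^2/f_i=1/f_i-2/H_i+f_i/H_i^2$, the right side of (10) equals the age in (1). Finally, $R_k$ is the average over the idle states of the rate at which link $k$ starts. ∎

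**Remark 1.** The convex program of [2], with its cap $R_{UB}$, thus gives the optimum over all reversible schemes that obey the cap. For example, the sleep states of [7] cannot lower the age in this model. The proof only uses $s_k=0$, so irreversibility confined to transitions between idle states does not help either.

### C. Local schemes

We first find the cost of a single timer. In the setting of Section III-A, write $f=f_A$ and $p=1-\pi(A)$, and let $T$ be the length of a typical sojourn outside $A$. Then $p=f\,\mathbb E[T]$ and $m=f\,\mathbb E[T^2]/2$. Define the **regularity** $\eta$ by

$$
m=\frac{p^2}{f(1+\eta)},\qquad\text{that is,}\qquad \frac{\mathbb E[T^2]}{\mathbb E[T]^2}=\frac2{1+\eta}. \tag{11}
$$

An exponential timer has $\eta=0$, and a constant one would have $\eta=1$. Our second cost function is

$$
\psi(\eta)=\inf_{\eta<\theta<1}\Big[\varphi(\theta)+\frac{4\eta\theta}{\theta-\eta}\Big],\qquad0\le\eta<1. \tag{12}
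$$

The bracket equals $\varphi(\theta)+4\eta+4\eta^2/(\theta-\eta)$, which is jointly convex, so $\psi$ is convex. Moreover $\psi(0)=0$, and the bounds $\varphi(\theta)\ge4\theta$ and $\theta<1$ give

$$
\psi(\eta)\ge\max\Big\{16\eta,\ \frac{4\eta}{1-\eta}\Big\}. \tag{13}
$$

Hence $\psi$, like $\varphi$, is an increasing bijection from $[0,1)$ to $[0,\infty)$.

**Proposition 1.** *If $\sigma<\infty$, then $\eta<1$. For $0<\eta<1$, the infimum of $\sigma/f$ over finite irreducible chains of regularity $\eta$ is $\psi(\eta)$. It is approached with $A$ a single state and with any prescribed mean sojourn times in $A$ and $A^c$.*

*Proof. Lower bound.* Suppose that $\sigma<\infty$ and $\eta>0$. On the boundary of $A$, put $a=\mathbb E_M[g]$, $b=\mathbb E_M[zg]$ and $\theta=\theta_A<1$. Put also $s=\sigma_{A^c}/f$.

By (5), $a+b=p/f$. Equation (6) for $B=A^c$ reads $I_{A^c}+f(a-b)=p$, so $I_{A^c}=2fb$. Since $\mathbb E_M[z]=0$, Cauchy–Schwarz and Lemma 2 give

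$$
b^2\le\theta\big(\mathbb E_M[g^2]-a^2\big),\qquad 4fb^2\le s\,\mathcal E_{A^c}.
$$

If $b=0$, then $m\ge fa^2=p^2/f$, which contradicts $\eta>0$. So $b\neq0$, and $\theta$ and $s$ are positive. Define $\eta'$ by $1/\eta'=1/\theta+4/s$. By (4),

$$
\frac mf=\mathbb E_M[g^2]+\frac{\mathcal E_{A^c}}f\ \ge\ a^2+\frac{b^2}{\eta'}\ \ge\ \frac{(a+b)^2}{1+\eta'} .
$$

Thus $\eta\le\eta'<\theta<1$ and $s\ge4\eta\theta/(\theta-\eta)$. Lemma 2 now gives $\sigma/f\ge\varphi(\theta)+s\ge\psi(\eta)$.

*Construction.* Fix $\theta\in(\eta,1)$ and an integer $n\ge1$. Set

$$
t=\sqrt\theta,\quad \alpha=\frac{1+t}2,\quad\beta=\frac{1-t}2,\quad s=\frac{4\eta\theta}{\theta-\eta},\quad \kappa=\frac{n\theta}s,
$$

$$
u_\pm=\frac{1\pm\eta/t}{1+\eta},\qquad w=u_+-u_- .
$$

Take the states $A,0,1,\dots,n$. Put $u(A)=0$ and $u(j)=u_-+jw/n$, and choose the fluxes

$$
F(A,n)=F(0,A)=\alpha,\qquad F(A,0)=F(n,A)=\beta,
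$$

$$
F(j-1,j)=\kappa,\qquad F(j,j-1)=\kappa+t\qquad(1\le j\le n).
$$

Inflow equals outflow at every state. Define unnormalized masses by (7):

$$
\pi(0)=\alpha u_--\frac{\kappa w}n,\qquad \pi(j)=\frac{tw}n\quad(0<j<n),\qquad \pi(n)=\beta u_++\frac{(\kappa+t)w}n .
$$

They are positive, because

$$
\frac{\kappa w}{n}=\frac{\theta-\eta}{2t(1+\eta)}<\frac{\alpha(t-\eta)}{t(1+\eta)}=\alpha u_- .
$$

Choose any $\pi(A)>0$ and use the rates $F(x,y)/\pi(x)$. Then $\pi$ is stationary, and by (7) the mean hitting time of $A$ is $u$. Neither $\sigma/f$ nor the regularity depends on the normalization of $\pi$. We have $f=1$, and (5) gives $p=\alpha u_++\beta u_-=1$. By (2) and (4),

$$
\sigma=\varphi(\theta)+nt\ln\Big(1+\frac t\kappa\Big)\le\varphi(\theta)+s,
$$

$$
m=\frac{u_+^2+u_-^2}2+\frac{\theta w^2}s+\frac{tw^2}{2n}
=\frac{1+\eta^2(1/\theta+4/s)}{(1+\eta)^2}+\frac{tw^2}{2n}
=\frac1{1+\eta}+\frac{tw^2}{2n}.
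$$

For large $n$, the intermediate value theorem gives a parameter $\eta_n>\eta$, with $\eta_n\to\eta$, for which this construction has regularity exactly $\eta$. Letting $n\to\infty$ and optimizing over $\theta$ yields $\psi(\eta)$. Finally, changing $\pi(A)$, or multiplying all the $\pi(j)$ by one constant, adjusts the two mean sojourn times without changing $\sigma/f$ or the regularity. ∎

**Remark 2.** Skinner and Dunkel [10] define $\Lambda(v)$ as the least entropy production rate of a chain with two observed classes of states, unit mean dwell times, and dwell-time variance $v$ in one class. In that case $f=1/2$, so Proposition 1 gives

$$
\Lambda(v)=\frac12\,\psi\Big(\frac{1-v}{1+v}\Big),\qquad0<v<1 .
$$

The shape of (12) has a precedent. In our notation, Eq. (40) of [11] is (12) with $\varphi/2$ in place of $\varphi$, and it too is approached by ring-shaped chains. It concerns the time between ticks of a time-symmetric counter, which [11] distinguishes from the dwell time of [10].

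We now return to the network. In a local scheme, apply the above definitions to the private chain of link $k$, with $A$ its set of transmitting states. Let $1/R_k$ be its mean back-off time, $\eta_k$ its regularity, and $\hat s_k$ its value of $\sigma/f$.

**Proposition 2.** *A local scheme has the throughputs in (1) and $\sigma=\sum_kf_k\hat s_k$. Moreover,*

$$
m_i\ge\frac{(1-\rho_i)^2}{f_i(1+\eta_i)} . \tag{14}
$$

*If every private chain has one transmitting state and $\eta_k\ge0$, the two sides of (14) differ by at most $2/H_{\min}$.*

*Proof.* Take the product of the private stationary distributions, restricted to the states with at most one transmitter. The moves of link $k$ take place on copies of its private chain, one for each waiting configuration of the other links. On each copy, the product measure is proportional to the private stationary distribution. So it is stationary, as in the known insensitivity results for CSMA [16].

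It follows that $\pi(\mathbb Q_k)/\pi(\mathbb Q_0)=R_k/H_k$, which gives the throughputs. On each copy the fluxes are a constant multiple of the private ones, which gives $\sigma$.

At a typical completion of link $i$, the product form makes the other links independent, each stationary conditioned on waiting. Let $T$ be the next back-off time of link $i$. The real time until link $i$ starts again is

$$
W=T+\sum_{k\ne i}Y_k(T),
$$

where $Y_k(\tau)$ is the time link $k$ spends transmitting before it has waited for $\tau$ time units. The processes $Y_k$ are independent of each other and of $T$.

Measured in waiting time, link $k$ is stationary. Its number $n_k(\tau)$ of starts therefore has mean $R_k\tau$, and $\mathbb E[Y_k(\tau)]=R_k\tau/H_k$. So $\mathbb E[W\mid T]$ is proportional to $T$. Using $f_i\mathbb E[W]=1-\rho_i$ and (11),

$$
m_i=\frac{f_i}2\mathbb E[W^2]=\frac{(1-\rho_i)^2}{f_i(1+\eta_i)}+\frac{f_i}2\,\mathbb E\big[\operatorname{Var}(W\mid T)\big]. \tag{15}
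$$

This proves (14).

With one transmitting state, $n_k$ is a stationary renewal process, independent of the transmission times. Let $L_k(\tau)$ be the mean number of renewals in $(0,\tau]$ after a renewal at $0$. Lorden's inequality [17] bounds the mean overshoot of a renewal process by the second moment of its intervals divided by their mean. With Wald's identity it gives

$$
L_k(\tau)\le R_k\tau+\frac2{1+\eta_k}-1\le R_k\tau+1 .
$$

Counting pairs of renewals gives $\mathbb E[n_k(\tau)(n_k(\tau)-1)]=2R_k\int_0^\tau L_k$. Hence $\operatorname{Var}n_k(\tau)\le3R_k\tau$ and $\operatorname{Var}Y_k(\tau)\le4R_k\tau/H_k^2$. The last term of (15) is thus at most

$$
\frac{2f_i}{R_i}\sum_k\frac{R_k}{H_k^2}=2\sum_k\frac{\rho_k}{H_k}\le\frac2{H_{\min}}. \qquad ∎
$$

### D. The pool scheme

The second term in (12) pays for the internal motion of a private timer. A coordinated scheme can avoid it by using the transmissions of the other links as its timer.

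Consider a group of $n$ links. Choose an integer $d\ge1$ with $\ell=n-2d\ge1$, and set

$$
\theta=\frac{n-2d}{n+2d},\qquad t=\sqrt\theta,\qquad\alpha=\frac{1+t}2,\qquad\beta=\frac{1-t}2 .
$$

An *idle arrangement* consists of an unordered head pool of $d$ links, an ordered line of $\ell$ links, and an unordered tail pool of $d$ links. A *busy arrangement* consists of a transmitting link, two such pools, and a line of $\ell-1$ links. The group makes one of the first two moves below when it starts a transmission, and one of the last two when that transmission ends.

| Move | Probability | Effect |
|---|---|---|
| Head start | $\alpha$ | A uniformly chosen member of the head pool transmits. The first link in line replaces it. |
| Tail start | $\beta$ | A uniformly chosen member of the tail pool transmits. The last link in line replaces it. |
| Head end | $\beta$ | The transmitter replaces a uniformly chosen member of the head pool, which becomes first in line. |
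| Tail end | $\alpha$ | The transmitter replaces a uniformly chosen member of the tail pool, which becomes last in line. |

*Table I: Moves of a pool group.*

Each head start, of probability $\alpha/d$, is undone by one head end, of probability $\beta/d$. Each tail start, of probability $\beta/d$, is undone by one tail end, of probability $\alpha/d$. Every arrangement is entered by $d$ moves of probability $\alpha/d$ and $d$ moves of probability $\beta/d$, so the start and end matrices are doubly stochastic. We keep one communicating class of arrangements. On it, starts and ends map uniform distributions to uniform distributions.

**Lemma 3.** *From a uniform idle arrangement, a given link makes the first start with probability $1/n$. The mean number $\overline U$ of starts up to and including its own first start satisfies*

$$
\overline U\le\frac n2+d+\frac1t+\frac12 .
$$

*Proof.* See Appendix A. ∎

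**Proposition 3.** *Split the links into groups, with equal $H_k$ inside each group. To the $n_j$ links of group $j$, assign a common throughput $f_j>0$ and a number $\eta_j\in[0,1)$, with $\sum_k\rho_k<1$. Then there is a scheme with these throughputs such that $\sigma\le\sum_jn_jf_j\varphi(\eta_j)$ and, for every link $i$ of group $j$,*

$$
\overline\Delta_i-\frac1{\lambda_i}\le\frac1{f_j(1+\eta_j)}+\frac{\varepsilon(n_j,\eta_j)}{n_jf_j}+\frac1{H_{\min}} . \tag{16}
$$

*Here $\varepsilon(n,\eta)\le3\sqrt n$, and $\varepsilon(n,\eta)$ is bounded in $n$ for fixed $\eta$.*

*Proof.* For a group with parameters $n$ and $\eta$, take

$$
d=\Big\lceil \frac{n(1-\eta)}{2(1+\eta)}\Big\rceil,\qquad\text{so that}\qquad \frac n2+d\le\frac n{1+\eta}+1 .
$$

If $2d<n$, use the moves of Table I. Then $1/(2n)\le\theta\le\eta$. If $2d\ge n$, let a uniformly chosen member make each start, so that $\overline U=n\le n/2+d$. In both cases

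$$
\overline U\le \frac n{1+\eta}+\varepsilon,
$$

with $\varepsilon=3/2+1/t\le3\sqrt n$ in the first case and $\varepsilon=1$ in the second. For $\eta=0$ the second case always applies. For fixed $\eta>0$ we have $t\to\sqrt\eta$ as $n\to\infty$. So $\varepsilon$ is bounded for fixed $\eta$.

Let the groups contend by CSMA as if each were one link, with group throughputs $n_jf_j$. All choices inside the groups use independent randomness. By double stochasticity, the stationary arrangements are independent and uniform given the state of the group-level chain. By Lemma 3, each link of group $j$ has throughput $f_j$.

For a pool group, the two fluxes of every pair of adjacent states are in the ratio $\alpha:\beta$. The head moves and the tail moves each carry a net flux $n_jf_jt$. The group thus contributes $2n_jf_jt\ln(\alpha/\beta)=n_jf_j\varphi(\theta)$ to (2). A group with uniform choice contributes $0$.

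It remains to compute the mean time to the next completion of link $i$. By (1), the next completion of its group takes a mean time $1/(n_jf_j)-1/H_i+\sum_k\rho_k/H_k$. Each later one takes a further mean time $1/(n_jf_j)$.

The rank of link $i$'s first completion among these has conditional mean $\overline U$ given the group-level path. This also holds if the group is transmitting at time $0$, because a uniform busy arrangement is the result of one start from a uniform idle arrangement. Hence

$$
\overline\Delta_i-\frac1{\lambda_i}=\frac{\overline U}{n_jf_j}-\frac1{H_i}+\sum_{k=1}^N\frac{\rho_k}{H_k},
$$

which implies (16). ∎

### E. Average age minimization

For $c\in\{\varphi,\psi\}$, let $D_c(S)$ be the infimum of the problem

$$
\begin{aligned}
\text{minimize}\quad&\sum_{k=1}^N\frac1{f_k(1+\eta_k)}\\
\text{subject to}\quad&\sum_{k=1}^N\frac{f_k}{H_k}\le1,\qquad\sum_{k=1}^Nf_k\,c(\eta_k)\le S,\\
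&f_k>0,\qquad0\le\eta_k<1 .
\end{aligned} \tag{17}
$$

This problem is convex in the variables $f_k$ and $y_k=f_k\eta_k$. Indeed, the objective is $\sum_k1/(f_k+y_k)$, and $f\,c(y/f)$ is the perspective of a convex function. Since $\sum_kf_k\le H_{\max}$, we also have

$$
D_c(S)\ge\frac{N^2}{2H_{\max}} . \tag{18}
$$

**Theorem 2.** *Let $0\le S<\infty$, with no cap on the back-off rates.*

*(i) For local schemes,*

$$
D_\psi(S)-\frac N{H_{\min}}\le J_{\rm loc}(S)\le D_\psi(S)+\frac{3N}{H_{\min}} .
$$

*(ii) For all schemes, with a constant $K$ that depends only on $H_{\max}/H_{\min}$,*

$$
D_\varphi(S)-\frac N{H_{\min}}\le J_{\rm all}(S)\le\big(1+KN^{-1/5}\big)D_\varphi(S).
$$

*(iii) If $H_k=H$ for all $k$, then for fixed $S$ and $H$, as $N\to\infty$,*

$$
J_{\rm all}(S)=\frac{N^2/H}{1+\varphi^{-1}(S/H)}+O(N),\qquad 
J_{\rm loc}(S)=\frac{N^2/H}{1+\psi^{-1}(S/H)}+O(N).
$$

*Proof. Lower bounds.* For every $\eta\ge0$,

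$$
\frac1{H_i}+\frac{(1-\rho_i)^2}{f_i(1+\eta)}\ge\frac1{f_i(1+\eta)}-\frac1{H_i}. \tag{19}
$$

Given a scheme with $\sigma\le S$, the point $(f_k,\varphi^{-1}(s_k))_k$ is feasible for $c=\varphi$ by (9). Theorem 1 and (19) give the lower bound in (ii).

Given a local scheme with $\sigma\le S$, the point $(f_k,\max\{\eta_k,0\})_k$ is feasible for $c=\psi$ by Propositions 1 and 2. Then (3), (14) and (19) give the lower bound in (i).

*Upper bound in (i).* Take a feasible point and $\delta\in(0,1)$. Choose the mean back-off times that give the throughputs $(1-\delta)f_k$. If $\eta_k=0$, use an exponential timer. Otherwise, use a timer from Proposition 1 with regularity $\eta_k$ and $\hat s_k\le\psi(\eta_k)/(1-\delta)$. By Proposition 2 and (3), $\sigma\le S$ and

$$
J\le\frac1{1-\delta}\sum_k\frac1{f_k(1+\eta_k)}+\frac{3N}{H_{\min}} .
$$

Let $\delta\to0$ and take the infimum over feasible points.

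*Upper bound in (ii).* Put $\delta=N^{-1/5}/2$. Round each $H_k$ down to the nearest number $H_k'$ of the form $H_{\min}(1+\delta)^j$, and group the links by $H'_k$. There are $G=O(1/\delta)$ groups. Take a feasible point $(f,y)$ with objective value $D$, and modify it in three steps.

1. Divide it by $1+\delta$. It is now feasible for the rates $H_k'$.
2. Average it within each group. By convexity, it stays feasible and the objective does not increase.
3. Replace $(f_k,y_k)$ by $(1-\delta)(f_k,y_k)+\delta\,(H_{\min}/(2N),0)$.

The new point has channel load below $1$, entropy cost at most $(1-\delta)S$, and $f_k\ge\delta H_{\min}/(2N)$. Since $\sum_j\sqrt{n_j}\le\sqrt{GN}$, Proposition 3 gives a scheme for the rates $H_k'$ with $\sigma\le(1-\delta)S$ and

$$
J\le\frac{1+\delta}{1-\delta}\,D+\frac{6\sqrt G\,N^{3/2}}{\delta H_{\min}}+\frac N{H_{\min}} . \tag{20}
$$

To restore the true rates, multiply all rates out of the states of $\mathbb Q_k$ by $H_k/H_k'\in[1,1+\delta]$. The jump chain is unchanged, and mean hitting times do not increase. Each stationary probability grows by a factor of at most $1+\delta$, and all fluxes are multiplied by one common factor of at most $1+\delta$. By (2) and (3), $\sigma$ and $J$ grow by a factor of at most $1+\delta$. In particular, $\sigma\le S$.

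By (18), the last two terms of (20) are $O(\delta^{-3/2}N^{-1/2})\,D=O(N^{-1/5})\,D$. This proves (ii).

*Proof of (iii).* By convexity and symmetry, all links may be given the same $(f,\eta)$ in (17). We must then maximize $f+f\,c^{-1}(S/(Nf))$ over $f\le H/N$. This expression increases with $f$, because $c^{-1}$ is concave and vanishes at $0$. Hence

$$
D_c(S)=\frac{N^2/H}{1+c^{-1}(S/H)} .
$$

The claim for $J_{\rm loc}$ follows from (i), and the lower bound for $J_{\rm all}$ follows from (ii). For the upper bound, apply Proposition 3 to a single group with $\eta=\varphi^{-1}(S/H)$, and let $f\uparrow H/N$. Since $\varepsilon(N,\eta)$ is bounded, the error in (16) is $O(1)$ per link. ∎

**Remark 3.** The two costs separate at both ends of the trade-off. Near CSMA, (13) and the choice $\theta=2\eta$ in (12) give

$$
\varphi(\eta)\sim4\eta,\qquad\psi(\eta)\sim16\eta\qquad(\eta\to0).
$$

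Near Round Robin, (13) and the choice $\theta=1-(1-\eta)^2$ give

$$
\varphi(\eta)=2\ln\frac4{1-\eta}+o(1),\qquad\psi(\eta)\sim\frac4{1-\eta}\sim e^{\varphi(\eta)/2}\qquad(\eta\to1).
$$

In the large-network limit, the gap to Round Robin therefore closes exponentially fast in the budget with coordination, but only in inverse proportion to it with private timers.

## IV. Numerical Results

Consider identical links. By (1), the infimum of $J$ over CSMA is $N^2/H$, while Round Robin without idle time has $J=N(N+1)/(2H)$. As $N\to\infty$, Theorem 2(iii) says that reducing $J$ by a fraction $\eta/(1+\eta)$ costs $\varphi(\eta)$ nats per update, or $\psi(\eta)$ for local schemes. Table II evaluates (8) and (12); no simulation is involved.

| Reduction of $J$ from optimized CSMA | $\eta$ | All schemes, $\varphi(\eta)$ | Local schemes, $\psi(\eta)$ |
|---|---|---|---|
| 10% | 1/9 | 0.46 | 1.85 |
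| 25% | 1/3 | 1.52 | 6.18 |
| 40% | 2/3 | 3.74 | 17.1 |
| 45% | 9/11 | 5.41 | 30.3 |
| 49% | 49/51 | 9.03 | 117 |
| 50% (Round Robin) | 1 | $\infty$ | $\infty$ |

*Table II: Least entropy production per update, in nats, as $N\to\infty$.*

Closing half of the gap between CSMA and Round Robin takes about $1.5$ nats per update. The pool scheme does so with a quarter of the links in each pool and the other half in line. Private timers need about four times as much.

## V. Conclusion

In the model of [2], and among finite-state schemes that do not observe the arrivals, CSMA is the best reversible scheme for the average age. Its gap to Round Robin cannot be reduced without breaking detailed balance. For uncapped back-off rates and mean transmission times within a bounded ratio, we determined to leading order in $N$ how much entropy production each reduction requires, both with coordination and with private timers. We have not determined the lower-order terms at a positive budget. Schemes that react to arrivals, collisions, and general conflict graphs also lie outside our results.

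## Appendix A: Proof of Lemma 3

We follow the position of the given link. In an idle arrangement, number the head pool $0$, the line $1,\dots,\ell$, and the tail pool $\ell+1$. In a busy arrangement, number the head pool $0$, the line $1,\dots,\ell-1$, and the tail pool $\ell$.

By Table I, this position, with one extra state for transmitting, is itself an irreducible Markov chain. Its stationary distribution is unique, so it is the same in every communicating class of arrangements. It is therefore the one induced by the uniform distribution on all arrangements. At idle steps, this gives probability $d/n$ to each pool and $1/n$ to each place in line. The link thus makes the next start with probability $(d/n)(\alpha/d+\beta/d)=1/n$.

Let $U_j$ and $V_j$ be the mean numbers of future starts, up to and including the link's own, from idle position $j$ and busy position $j$. They are the minimal nonnegative solution of the equations

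$$
\begin{aligned}
U_0&=1+(1-\alpha/d)V_0,\\
U_j&=1+\alpha V_{j-1}+\beta V_j\qquad(1\le j\le\ell),\\
U_{\ell+1}&=1+(1-\beta/d)V_\ell,
\end{aligned}\tag{21}
$$

$$
\begin{aligned}
V_0&=(1-\beta/d)U_0+(\beta/d)U_1,\\
V_j&=\alpha U_j+\beta U_{j+1}\qquad(1\le j\le\ell-1),\\
V_\ell&=(\alpha/d)U_\ell+(1-\alpha/d)U_{\ell+1}.
\end{aligned}\tag{22}
$$

Hence any nonnegative vector that satisfies these relations with "$\ge$" bounds them from above.

Put $v_j=d/\alpha+(j+1)/t$ for $0\le j\le\ell$. Since $\alpha\beta=d/(n+2d)$ and $\alpha-\beta=t$, we have $\ell/t=d/\beta-d/\alpha$. So $v_\ell=d/\beta+1/t$. Substituting $v$ for $V$ in (21) gives nonnegative numbers

$$
\hat U_0=v_0-\frac\alpha{dt},\qquad 
\hat U_j=v_j-\frac\beta t=v_{j-1}+\frac\alpha t\quad(1\le j\le\ell),\qquad 
\hat U_{\ell+1}=v_\ell-\frac\beta{dt}.
$$

Now substitute $\hat U$ for $U$ in the right sides of (22). The middle line gives exactly $v_j$. The last line gives at most $v_\ell$, because $\hat U_\ell$ and $\hat U_{\ell+1}$ are both at most $v_\ell$. The first line gives

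$$
v_0-\frac\alpha{dt}\Big(1-\frac\beta d-\beta\Big)\le v_0,
$$

because $\beta\le1/2$. Therefore $U_j\le\hat U_j$ for all $j$.

Finally, $\hat U_j=(v_{j-1}+v_j)/2+1/2$ for $1\le j\le\ell$, and $v_j$ is affine in $j$. Averaging over the stationary position gives

$$
\overline U\le\frac1n\Big[d(v_0+v_\ell)+\ell\,\frac{v_0+v_\ell+1}2\Big]
\le\frac{v_0+v_\ell+1}2
=\frac d{2\alpha\beta}+\frac1t+\frac12
=\frac n2+d+\frac1t+\frac12 . \qquad ∎
$$
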